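\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assmp}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\E}{\mathbb E}
\newcommand{\Ew}{\mathsf E_w}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathbb Y}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\dd}{\mathrm d}
\newcommand{\al}{\alpha_{t-}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}

\title{Sharp thresholds for time-consistent mean-variance portfolios under regime-switching-induced stock price shocks}
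\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study time-consistent (equilibrium) mean-variance portfolios, with and without a no-shorting constraint, when stock prices jump at the switches of a finite irreducible Markov chain. Risk aversion is constant, the coefficients are constant in each regime, and the interest rate is normalized to zero. The equilibrium is unique and is described by an ordinary differential equation (ODE) in the time to maturity. We show that one number $\Theta$ limits its long-horizon behavior. This number is the maximum over regimes of the squared Sharpe ratio times the share of variance due to the shocks, divided by the spectral gap of the chain. If $\Theta<1/2$, the portfolio converges to a turnpike. If $\Theta<2/3$, it converges or is unbounded. If $\Theta<d/(d+1)$, the ODE, taken modulo constants, contracts $d$-dimensional volume exponentially. These thresholds do not depend on the numbers of regimes and stocks, and none can be increased. Arbitrarily close to $1/2$, there are arbitrage-free markets in which, from one initial regime, the expected terminal wealth tends to $-\infty$ with the horizon. Arbitrarily close to $d/(d+1)$, no-shorting equilibrium holdings can reproduce, up to a linear change of time, any bounded positive trajectory of a one-hidden-layer ReLU vector field on $\R^d$ that does not start on a kink. Thus periodic portfolios occur arbitrarily close to $2/3$, and chaotic dynamics arbitrarily close to $3/4$.
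\end{abstract}

\section{Introduction}

The mean-variance (MV) criterion of Markowitz \cite{Ma} has two main dynamic formulations. In the first, solved by Li and Ng \cite{LN} and Zhou and Li \cite{ZL}, the investor commits at time zero to a whole trading plan. Zhou and Yin \cite{ZY} added regime switching. Shi and Xu \cite{SX} then let stock prices jump whenever the regime changes, by an amount depending on both the old and the new regime. They found that these shocks make the Riccati equations nonlinear, and they solved the problem with and without short selling. Wu, Li, Xiong and Zhang \cite{WLXZ} treat a related linear-quadratic problem.

The second formulation follows Strotz \cite{St} and asks for a portfolio that the investor never wishes to abandon. It was developed by Basak and Chabakauri \cite{BC}, Bj\"ork, Murgoci and Zhou \cite{BMZ}, and Hu, Jin and Zhou \cite{HJZ,HJZ2}. Czichowsky \cite{Cz} solved the unconstrained problem for semimartingales through the F\"ollmer--Schweizer decomposition. Trading constraints are considered in \cite{BWYY,HHL}, and regime switching in \cite{WWYY,WJW}. These works construct the equilibrium on a fixed horizon. For expected utility, turnpike theorems also describe what happens as the horizon grows; see \cite{GKRX}.

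In this paper, we ask what the shocks of \cite{SX} do to a time-consistent investor with a long horizon. Without shocks the equilibrium is myopic, so it does not depend on the horizon. With shocks it is governed by the ODE \eqref{g} below. The Riccati system of \cite{SX} is increasing in its off-diagonal variables, but \eqref{g} need not be, because the switching rates under the minimal martingale measure can be negative. The theory of ergodic backward equations on Markov chains of Cohen and Hu \cite{CH} rests on a comparison theorem and therefore does not cover this situation.

Our answer is a sequence of sharp thresholds for the dimensionless number $\Theta$ defined in \eqref{Theta}.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|p{5.7cm}|p{6.5cm}}
Threshold & Every market below it & Some markets arbitrarily close to it\\ \hline
$1/2$ & The portfolio has an exponential turnpike (Theorem \ref{turnpike}). & Positions and, from one regime, expected losses grow exponentially (Theorem \ref{ruin}).\\
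$2/3$ & Bounded portfolios converge (Theorem \ref{nocycle}). & The portfolio is periodic in the time to maturity (Corollary \ref{sharp}).\\
$d/(d+1)$ & $d$-dimensional volume decays exponentially (Theorem \ref{volume}). & Under no shorting, a prescribed ReLU system on a bounded part of $\R^d$ is reproduced exactly (Theorem \ref{real}).
\end{tabular}
\end{center}
Sharpness refers to the class of all markets: a particular market with large $\Theta$ may still have a turnpike. All our examples are arbitrage-free, have constant coefficients in each regime, and have a unique equilibrium. Hence the cycles and the chaos come neither from the data nor from a choice among equilibria. To the best of our knowledge, the thresholds and the realization theorem are new.

The main difficulty is the volume estimate. The usual trace estimate in $L^2$ gives the condition $\Theta<1/2$ in every dimension. We measure volume by a fourth moment instead, minimized over changes of basis of determinant one. The minimizing basis is the position introduced by Lewis \cite{Le} for subspaces of $L^p$. In that basis, the Poincar\'e inequality for a matrix-valued function gives exactly $d/(d+1)$. The passage from volume to dimension is due to Douady and Oesterl\'e \cite{DO}. The principle that area contraction forces convergence goes back to Smith \cite{Sm} and Li and Muldowney \cite{LM} for $C^1$ fields; we prove a version for our piecewise affine field. Realization theorems of a similar spirit are known for competing species \cite{Smale}, optimal growth \cite{BM} and autobidding \cite{AGPS}.

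Section \ref{sec:pf} formulates the problem and identifies its equilibrium by standard arguments. Section \ref{sec:turnpike} treats the threshold $1/2$, and Section \ref{sec:volume} the higher thresholds. Section \ref{sec:real} constructs markets with prescribed dynamics. Section \ref{sec:conc} lists what remains open.

\section{Problem formulation and its equilibrium}\label{sec:pf}

We write $\R^m_+$ and $\R^m_{++}$ for the vectors with nonnegative and with positive components, $|\cdot|$ for the Euclidean or Frobenius norm, and $x^\pm=\max\{\pm x,0\}$. The letters $c,c'$ denote positive constants that may change between occurrences.

Let $(\Omega,\mathcal F,\mathbb P)$ carry three independent processes: a Brownian motion $W$ in $\R^{n_1}$, a Poisson random measure $\Phi$ with finite intensity $\nu(\dd e)\dd t$ on a mark space $\mathcal E$, and a Markov chain $\alpha$ on $\cM=\{1,\ldots,\ell\}$, $\ell\geq2$, with irreducible generator $Q=(q^{ij})$. The filtration is their augmented natural filtration. Let $N^{ij}$ count the switches from $i$ to $j$. The compensated versions of $\Phi$ and $N^{ij}$ are $\tilde\Phi$ and $\tilde N^{ij}$.

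Let $w$ be the stationary law of $\alpha$ and $w_*=\min_iw_i$. For a scalar-, vector- or matrix-valued function $u=(u^i)_{i\in\cM}$, put
\[
\Ew[u]=\sum_iw_iu^i,\qquad \|u\|^2=\Ew[|u|^2],\qquad \Gamma^i(u)=\sum_{j\neq i}q^{ij}|u^j-u^i|^2 .
\]
Stationarity gives $\cD(u):=\frac12\Ew[\Gamma(u)]=-\Ew[u\cdot Qu]$; reversibility is not needed. The \emph{spectral gap} $\lambda>0$ is the largest constant such that
\begin{equation}\label{poincare}
\cD(u)\geq\lambda\big(\|u\|^2-|\Ew[u]|^2\big)
\end{equation}
for all scalar $u$. Summing over entries extends \eqref{poincare} to matrix-valued $u$.

\subsection{Problem formulation}

We take the market of \cite{SX} with time-independent coefficients and zero interest rate. The $m$ stock prices satisfy $\dd S_{k,t}=S_{k,t-}\dd R_{k,t}$, where
\[
\dd R_t=\mu^{\al}\dd t+\sigma^{\al}\dd W_t+\int_{\mathcal E}\beta^{\al}(e)\tilde\Phi(\dd t,\dd e)+\sum_{i\neq j}\gamma^{ij}\dd N^{ij}_t .
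\]
The vector $\gamma^{ij}\in\R^m$ is the price shock at a switch from $i$ to $j$. The following assumption is in force throughout.

\begin{assmp}\label{assu}
Each $\beta^i$ is bounded and measurable, all components of $\beta^i$ and $\gamma^{ij}$ exceed $-1$, and
\[
\Sigma^i:=\sigma^i(\sigma^i)^\top+\int_{\mathcal E}\beta^i(\beta^i)^\top\dd\nu+\sum_{j\neq i}q^{ij}\gamma^{ij}(\gamma^{ij})^\top
\]
is positive definite for every $i\in\cM$.
\end{assmp}

Put $b^i=\mu^i+\sum_{j\neq i}q^{ij}\gamma^{ij}$ and $|v|_i^2=v^\top\Sigma^iv$. Then $\dd R_t=b^{\al}\dd t+\dd M_t$, where $M$ is a martingale with $\dd\langle M\rangle_t=\Sigma^{\al}\dd t$. Define
\begin{equation}\label{Theta}
\kappa^i=(b^i)^\top(\Sigma^i)^{-1}b^i,\qquad
\rho^i=\max_{v\neq0}\frac{\sum_{j\neq i}q^{ij}(v^\top\gamma^{ij})^2}{|v|_i^2},\qquad
\Theta=\frac1\lambda\max_{i\in\cM}\rho^i\kappa^i .
\end{equation}
Here $\kappa^i$ is the largest squared instantaneous Sharpe ratio in regime $i$. The number $\rho^i\in[0,1]$ is the largest share of a portfolio's variance that comes from the shocks. With $\kappa=\max_i\kappa^i$ we have $\Theta\leq\kappa/\lambda$, and $\Theta=0$ when there are no shocks.

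Let $\Pi=\R^m$ (no constraint) or $\Pi=\R^m_+$ (no shorting). Given a horizon $T$, let $\mathcal U$ be the set of predictable $\Pi$-valued processes $\pi$ with $\E\int_0^T|\pi_t|^2\dd t<\infty$. The wealth is $X_t=x+\int_0^t\pi_s^\top\dd R_s$. At time $t$ the investor evaluates
\[
J_t(\pi)=\E_t\big[X_T+\xi^{\alpha_T}\big]-\tfrac12\Var_t\big(X_T+\xi^{\alpha_T}\big),
\]
where the subscript means conditioning on $\mathcal F_t$. The vector $\xi\in\R^\ell$ is a regime-dependent terminal payment, and $\xi=0$ is the pure investment problem. A constant risk aversion $\theta>0$ and a deterministic interest rate $r$ reduce to this setting: let $R$ be the excess return and replace $(\pi_t,\xi)$ by $(\theta e^{\int_t^Tr_s\dd s}\pi_t,\theta\xi)$.

We use spike variations as in \cite{HJZ,HHL}. For a bounded, $\mathcal F_t$-measurable, $\Pi$-valued $v$, let $\pi^{t,\eps,v}$ equal $v$ on $(t,t+\eps]$ and $\pi$ elsewhere. We call $\pi\in\mathcal U$ an \emph{equilibrium} if, for a.e.\ $t$ and every such $v$,
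\[
\eps^{-1}\big(J_t(\pi^{t,\eps,v})-J_t(\pi)\big)^+\to0\quad\text{in probability as }\eps\downarrow0 .
\]

\begin{remark}\label{build}
In our examples we prescribe $b^i$, $\gamma^{ij}$ and $\Sigma^i$ so that $\Sigma^i-\sum_{j\neq i}q^{ij}\gamma^{ij}(\gamma^{ij})^\top$ is positive definite. We take $\sigma^i$ to be its square root, and $\beta^i=0$. Girsanov's theorem with the bounded kernel $(\sigma^i)^{-1}b^i$ then gives an equivalent martingale measure on every $[0,T]$. In this sense the examples are \emph{arbitrage-free}.
\end{remark}

\subsection{The equilibrium}

For $z\in\R^m$ and $g\in\R^\ell$, define
\begin{gather*}
p^i(z)=\argmax_{v\in\Pi}\big(v^\top z-\tfrac12|v|_i^2\big),\qquad C^ig=\sum_{j\neq i}q^{ij}\gamma^{ij}(g^j-g^i),\\
\hat v^i(g)=p^i(b^i-C^ig),\qquad H^i(g)=(b^i)^\top\hat v^i(g).
\end{gather*}

\begin{lemma}\label{basic}
The maps $\hat v^i$ and $H^i$ are affine on each of finitely many closed polyhedra that cover $\R^\ell$. For all $g,u\in\R^\ell$,
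\begin{gather}
|\hat v^i(g+u)-\hat v^i(g)|_i^2\leq\rho^i\Gamma^i(u),\qquad |H^i(g+u)-H^i(g)|^2\leq\lambda\Theta\,\Gamma^i(u),\label{lip}\\
\hat v^i(g)^\top(b^i-C^ig)=|\hat v^i(g)|_i^2.\label{cone}
\end{gather}
\end{lemma}
\begin{proof}
For each set of active constraints, the Kuhn--Tucker conditions define a closed polyhedron on which $p^i$ is linear. This gives the first assertion. Adding the variational inequalities at $z$ and $z'$ yields
\begin{equation}\label{firm}
|p^i(z)-p^i(z')|_i^2\leq(p^i(z)-p^i(z'))^\top(z-z').
\end{equation}
By the Cauchy--Schwarz inequality, $(v^\top C^iu)^2\leq\rho^i|v|_i^2\Gamma^i(u)$ and $(v^\top b^i)^2\leq\kappa^i|v|_i^2$. Hence \eqref{lip} holds. Since $\Pi$ is a cone, we may differentiate along the ray through the maximizer, which gives \eqref{cone}.
\end{proof}

Consider the following $\ell$-dimensional ODEs in the time to maturity $\tau$:
\begin{align}
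\dot g_\tau&=Qg_\tau+H(g_\tau), & g_0&=\xi,\label{g}\\
\dot U^i_\tau&=(QU_\tau)^i+\tfrac12|\hat v^i(g_\tau)|_i^2-\tfrac12\Gamma^i(g_\tau), & U_0&=\xi.\label{U}
\end{align}
By \eqref{lip}, both have unique solutions on $[0,\infty)$.

\begin{thm}\label{exist}
For every $T$ there is an equilibrium, unique up to $\dd t\otimes\dd\mathbb P$-null sets, namely
\[
\pi^*_t=\hat v^{\al}(g_{T-t}).
\]
If $\alpha_0=i$, then $\E[X_T+\xi^{\alpha_T}]=x+g^i_T$ and $J_0(\pi^*)=x+U^i_T$.
\end{thm}
\begin{proof}
Write $b_t=b^{\al}$ and $\Sigma_t=\Sigma^{\al}$.

\textbf{Step 1: Characterization.} For $\pi\in\mathcal U$, put
\[
L_t=\E_t\Big[\xi^{\alpha_T}+\int_0^Tb_s^\top\pi_s\dd s\Big],\qquad G_t=L_t-\int_0^tb_s^\top\pi_s\dd s,\qquad Z_t=x+\int_0^t\pi_s^\top\dd M_s+L_t .
\]
Then $Z_t=\E_t[X_T+\xi^{\alpha_T}]$. Let $L=L_0+\int\zeta^\top\dd M+L^\perp$ be the Kunita--Watanabe decomposition, and set
\[
h_s(v)=v^\top(b_s-\Sigma_s\zeta_s)-\tfrac12v^\top\Sigma_sv .
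\]
The spike adds $A+B$ to $X_T$, where $A=\int_t^{t+\eps}(v-\pi_s)^\top\dd M_s$ and $B=\int_t^{t+\eps}(v-\pi_s)^\top b_s\dd s$. Expanding the variance gives
\[
J_t(\pi^{t,\eps,v})-J_t(\pi)=\E_t\int_t^{t+\eps}\big(h_s(v)-h_s(\pi_s)\big)\dd s-\Cov_t(Z_{t+\eps}-Z_t+A,B)-\tfrac12\Var_t(B).
\]
Almost every $t$ is a Lebesgue point of the $L^1(\Omega)$-valued functions $b_s$, $\Sigma_s$, $\Sigma_s\zeta_s$, $h_s(\pi_s)$ and $|\pi_s|^2$. For such $t$ we have $B=O(\eps)$ and $Z_{t+\eps}-Z_t+A\to0$ in $L^2(\Omega)$. So the right-hand side, divided by $\eps$, tends to $h_t(v)-h_t(\pi_t)$ in $L^1(\Omega)$. Testing with a countable dense subset of $\Pi$, we see that $\pi$ is an equilibrium if and only if
\begin{equation}\label{char}
\pi_t=p^{\al}(b_t-\Sigma_t\zeta_t),\qquad \dd t\otimes\dd\mathbb P\text{-a.e.}
\end{equation}

\textbf{Step 2: Existence.} By It\^o's formula and \eqref{g}, the process $g^{\alpha_t}_{T-t}+\int_0^tb_s^\top\pi^*_s\dd s$ is a martingale with differential $\sum_{i\neq j}(g^j_{T-t}-g^i_{T-t})\dd\tilde N^{ij}_t$. It has the same terminal value as the martingale $L$ attached to $\pi^*$, so the two coincide. This gives the stated mean, and $\Sigma_t\zeta_t=C^{\al}g_{T-t}$. Thus \eqref{char} holds. Moreover,
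\[
\dd\langle Z\rangle_t=\big(|\pi^*_t|_{\al}^2+2(\pi_t^*)^\top C^{\al}g_{T-t}+\Gamma^{\al}(g_{T-t})\big)\dd t .
\]
Using \eqref{cone}, we obtain
\[
J_0(\pi^*)=x+\E\Big[\xi^{\alpha_T}+\frac12\int_0^T\big(|\pi^*_t|^2_{\al}-\Gamma^{\al}(g_{T-t})\big)\dd t\Big]=x+U_T^i .
\]

\textbf{Step 3: Uniqueness.} Let a bar denote the difference of the objects attached to two equilibria. By \eqref{char} and \eqref{firm},
\[
(b_s^\top\bar\pi_s)^2\dd s\leq\kappa\,\bar\zeta_s^\top\Sigma_s\bar\zeta_s\,\dd s\leq\kappa\,\dd\langle\bar L\rangle_s .
\]
Since $\bar G_T=0$, It\^o's formula gives
\[
\E[\bar G_t^2]+\E\int_t^T\dd\langle\bar L\rangle_s=2\E\int_t^T\bar G_sb_s^\top\bar\pi_s\dd s\leq2\kappa\int_t^T\E[\bar G_s^2]\dd s+\frac12\E\int_t^T\dd\langle\bar L\rangle_s .
\]
Gronwall's inequality yields $\bar G=0$. Hence $\bar\zeta=0$ and $\bar\pi=0$.
\end{proof}

We call $\pi^i(\tau):=\hat v^i(g_\tau)$, $i\in\cM$, the \emph{glide path}. It lists the amounts held in each regime when the time to maturity is $\tau$, and it does not depend on $T$. Adding a constant to $g$ does not change $\hat v^i(g)$. We therefore work in the Euclidean space $\Y=\{y\in\R^\ell:\Ew[y]=0\}$ with norm $\|\cdot\|$. The centered solution $y_\tau=g_\tau-\Ew[g_\tau]$ satisfies
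\begin{equation}\label{y}
\dot y=F(y):=Qy+H(y)-\Ew[H(y)].
\end{equation}
Let $\varphi_\tau$ be the flow of \eqref{y}. Every orbit arises from some $\xi$, and the orbit of $0$ belongs to the pure investment problem.

\begin{remark}
If $\Pi=\R^m$, then \eqref{g} reads
\[
\dot g^i=\kappa^i+\sum_{j\neq i}q^{ij}\big(1-(b^i)^\top(\Sigma^i)^{-1}\gamma^{ij}\big)(g^j-g^i).
\]
This is the representation of \cite{BC,Cz}. The coefficients are the switching rates under the minimal martingale measure, and we allow them to be negative.
\end{remark}

\section{Equilibrium portfolios with a turnpike}\label{sec:turnpike}

In this section we determine when the glide path is guaranteed to converge. We also compare the equilibrium with holding cash, which has value $J_0=x$ when $\xi=0$.

\begin{thm}\label{turnpike}
Let $\Pi=\R^m$ or $\R^m_+$.
\begin{enumerate}
\item[(i)] If $\Theta<1/2$, then $F$ has a unique zero $y_*$, and for every $\xi$,
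\[
|\pi^i(\tau)-\hat v^i(y_*)|\leq c\,e^{-\lambda(1-\sqrt{2\Theta})\tau},\qquad\tau\geq0,\ i\in\cM .
\]
\item[(ii)] If $\kappa/\lambda\leq1/2$ and $\xi=0$, then for every $T$,
\[
\Ew[U_T]\geq\Big(\frac12-\frac\kappa\lambda\Big)\int_0^T\sum_iw_i|\pi^i(\tau)|_i^2\,\dd\tau\geq0 .
\]
So, on average over a stationary initial regime, the equilibrium is at least as good as cash.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Let $u$ be the difference of two solutions of \eqref{y}. By \eqref{lip} and \eqref{poincare},
\[
\frac12\frac{\dd}{\dd\tau}\|u\|^2\leq-\cD(u)+\|u\|\sqrt{2\lambda\Theta\cD(u)}\leq-(1-\sqrt{2\Theta})\cD(u)\leq-\lambda(1-\sqrt{2\Theta})\|u\|^2 .
\]
Thus the maps $\varphi_\tau$, $\tau>0$, are commuting strict contractions. They have a unique common fixed point $y_*$, and the estimate follows from \eqref{lip}.

(ii) Put $a_\tau=\sum_iw_i|\pi^i(\tau)|_i^2$, so that $\|H(y_\tau)\|^2\leq\kappa a_\tau$. Then
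\[
\frac{\dd}{\dd\tau}\|y_\tau\|^2\leq-2\cD(y_\tau)+\lambda\|y_\tau\|^2+\frac\kappa\lambda a_\tau\leq-\cD(y_\tau)+\frac\kappa\lambda a_\tau .
\]
As $y_0=0$, we get $\int_0^T\cD(y_\tau)\dd\tau\leq\frac\kappa\lambda\int_0^Ta_\tau\dd\tau$. By \eqref{U}, $\Ew[U_T]=\int_0^T(\frac12a_\tau-\cD(y_\tau))\dd\tau$, and the claim follows.
\end{proof}

Neither constant $1/2$ can be increased.

\begin{thm}\label{ruin}
Let $\eps>0$ and $\xi=0$. For either trading constraint, there is an arbitrage-free market with two regimes, at most two stocks and $\Theta\leq\kappa/\lambda<1/2+\eps$ in which
\[
|\pi^i(T)|\to\infty,\qquad U^i_T\to-\infty\quad(i=1,2),\qquad g^2_T\to-\infty
\]
exponentially fast as $T\to\infty$. In particular, starting from regime $2$ with a long horizon, the equilibrium has a lower mean and a higher variance than cash.
\end{thm}
\begin{proof}
Take $q^{12}=q^{21}=1$, so that $\lambda=2$. Choose $1<s<b_2<b_1$ with $b_1^2<1+2\eps$. Below, $j$ denotes the regime different from $i$.

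\textbf{Step 1: No constraint.} Take one stock with $\Sigma^i=1$, $b^i=b_i$ and $\gamma^{ij}=s/b_i<1$. Then $\hat v^i(g)=a^i:=b_i-(s/b_i)(g^j-g^i)$, and \eqref{g} becomes $\dot g^i=b_i^2+(1-s)(g^j-g^i)$. Hence
\[
g^1_\tau+g^2_\tau=(b_1^2+b_2^2)\tau,\qquad \Delta_\tau:=g^1_\tau-g^2_\tau=\frac{b_1^2-b_2^2}{2(s-1)}\big(e^{2(s-1)\tau}-1\big).
\]
This proves the claims on $\pi^i$ and $g^2$. In both regimes, the source term of \eqref{U} is
\[
\tfrac12\big((a^i)^2-\Delta_\tau^2\big)=-\tfrac12(1-s^2/b_i^2)\Delta_\tau^2+O(1+\Delta_\tau)\leq c-c'e^{4(s-1)\tau}.
\]
Since $e^{\tau Q}$ is a stochastic matrix, $U^i_T\leq\int_0^T(c-c'e^{4(s-1)\tau})\dd\tau$.

\textbf{Step 2: No shorting.} Take two stocks with
\[
b^i=b_i\begin{pmatrix}1\\-1\end{pmatrix},\qquad\gamma^{ij}=\frac s{b_i}\begin{pmatrix}1\\-1\end{pmatrix},\qquad\Sigma^i=\begin{pmatrix}1&-\delta\\-\delta&1\end{pmatrix}.
\]
Choose $\delta<1$ so close to $1$ that $2s^2/b_2^2<1+\delta$ and $\kappa=2b_1^2/(1+\delta)<1+2\eps$. The first inequality makes Remark \ref{build} applicable. The Kuhn--Tucker conditions give $\hat v^i(g)=((a^i)^+,(a^i)^-)^\top$. Therefore $H^i(g)=b_ia^i$ and $|\hat v^i(g)|_i^2=(a^i)^2$, so $g$ and $U$ are the same as in Step 1.
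\end{proof}

\begin{remark}
In Step 1 we have $\Theta=s^2/2$. Taking $0<s<1<b_2<b_1$ instead shows that the rate in Theorem \ref{turnpike}(i) is attained. For $s=1$ we have $\Theta=1/2$, and the glide path diverges linearly.
\end{remark}

\section{Equilibrium portfolios beyond the turnpike threshold}\label{sec:volume}

We now show that the dynamics remain restricted for all $\Theta<1$. For an integer $d\geq1$, put
\[
\Lambda_d(\tau)=\big((d+1)w_*\big)^{-(d+1)/4}\exp\Big(\frac\lambda2\big((d+1)\Theta-d\big)\tau\Big).
\]
This function decays exponentially exactly when $\Theta<d/(d+1)$. The next lemma is the key estimate of the paper.

\begin{lemma}\label{key}
Let $B_\tau$ be a measurable family of $\ell\times\ell$ matrices such that
\begin{equation}\label{B}
|(B_\tau u)^i|^2\leq\lambda\Theta\,\Gamma^i(u),\qquad u\in\R^\ell,\ i\in\cM .
\end{equation}
Let $u_1,\ldots,u_d$ solve $\dot u=(Q+B_\tau)u$. Let $V_\tau$ be the $d$-dimensional volume, at time $\tau$, of the parallelepiped spanned in $\Y$ by the vectors $u_k-\Ew[u_k]$. Then $V_\tau\leq\Lambda_d(\tau)V_0$.
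\end{lemma}
\begin{proof}
By \eqref{B}, the constant function $1$ is also a solution. Put $n=d+1$ and
\[
z^i=(1,u_1^i,\ldots,u_d^i)^\top\in\R^n,\qquad G=\Ew[zz^\top].
\]
Then $\det G=V^2$. A linear ODE preserves both linear dependence and linear independence. So we may assume that $G$ is invertible at all times.

\textbf{Step 1: A fourth-moment inequality.} Let $\zeta=Az$ for a fixed $n\times n$ matrix $A$. Every component of $\zeta$ solves the linear equation. Put
\[
P^i=\zeta^i(\zeta^i)^\top,\qquad a_{ij}=\zeta^i\cdot(\zeta^j-\zeta^i).
\]
For fixed $i$, apply \eqref{B} to the scalar function $j\mapsto\zeta^i\cdot\zeta^j$. With Young's inequality, this gives
\begin{align*}
2|\zeta^i|^2\,\zeta^i\cdot\dot\zeta^i
&\leq2|\zeta^i|^2\sum_{j\neq i}q^{ij}a_{ij}+2|\zeta^i|^2\Big(\lambda\Theta\sum_{j\neq i}q^{ij}a_{ij}^2\Big)^{1/2}\\
&\leq\lambda\Theta|\zeta^i|^4+\sum_{j\neq i}q^{ij}\big(2|\zeta^i|^2a_{ij}+a_{ij}^2\big).
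\end{align*}
Completing the square,
\[
2|\zeta^i|^2a_{ij}+a_{ij}^2=(\zeta^i\cdot\zeta^j)^2-|\zeta^i|^4=\tr\big[P^i(P^j-P^i)\big].
\]
Thus the last sum is $P^i\cdot(QP)^i$, whose $w$-average is $-\cD(P)$. Since $|P^i|^2=|\zeta^i|^4$, inequality \eqref{poincare} for $P$ yields
\begin{equation}\label{fourth}
\frac12\frac{\dd}{\dd\tau}\Ew[|\zeta|^4]\leq\lambda(\Theta-1)\Ew[|\zeta|^4]+\lambda\big|\Ew[\zeta\zeta^\top]\big|^2 .
\end{equation}
This holds outside a null set of times that does not depend on $A$.

\textbf{Step 2: Choice of basis.} Define
\[
\Psi=\min_{\det A=1}\Ew[|Az|^4].
\]
The minimum is attained because $\Ew[|Az|^4]\geq(\tr AGA^\top)^2$. Let $A$ be a minimizer and $\zeta=Az$. Replace $A$ by $e^{sS}A$, with $S$ symmetric and traceless, and differentiate at $s=0$. We get $\Ew[|\zeta|^2\zeta^\top S\zeta]=0$ for all such $S$. Hence $\Ew[|\zeta|^2\zeta\zeta^\top]=(\Psi/n)I_n$, which is Lewis's condition \cite{Le}. For $\bar P=\Ew[\zeta\zeta^\top]$, it follows that
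\[
|\bar P|^4=\big(\Ew[\zeta^\top\bar P\zeta]\big)^2\leq\Ew\big[|\zeta|^2|\bar P\zeta|^2\big]=\frac\Psi n|\bar P|^2 .
\]
So $|\bar P|^2\leq\Psi/n$. In this basis, the right-hand side of \eqref{fourth} is at most $\lambda(\Theta-d/n)\Psi$.

\textbf{Step 3: Integration.} On a compact time interval the minimizers stay in a compact set, so $\tau\mapsto\Psi_\tau$ is locally Lipschitz. Take a time $\tau_0>0$ at which $\Psi$ is differentiable and \eqref{fourth} holds, and let $A$ be a minimizer at $\tau_0$. The function $\Ew[|Az_\tau|^4]$ dominates $\Psi_\tau$ and equals it at $\tau_0$, so the derivatives agree there. Thus $\dot\Psi\leq2\lambda(\Theta-d/n)\Psi$ a.e., and
\begin{equation}\label{Psi}
\Psi_\tau\leq e^{2\lambda(\Theta-d/n)\tau}\Psi_0 .
\end{equation}

\textbf{Step 4: Comparison with volume.} The arithmetic-geometric mean inequality gives $\tr AGA^\top\geq nV^{2/n}$ when $\det A=1$. Hence $\Psi\geq n^2V^{4/n}$. For an upper bound, put $\tilde z=G^{-1/2}z$. Then $\Ew[\tilde z\tilde z^\top]=I_n$, so $w_i|\tilde z^i|^2\leq1$ and $\Ew[|\tilde z|^4]\leq n/w_*$. The choice $A=V^{1/n}G^{-1/2}$ gives $\Psi\leq(n/w_*)V^{4/n}$. Insert both bounds in \eqref{Psi} and raise to the power $n/4$.
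\end{proof}

Let $\mathcal H^d$ be $d$-dimensional Hausdorff measure on $\Y$. A Borel set is \emph{$d$-rectifiable} if, up to an $\mathcal H^d$-null set, it is covered by countably many Lipschitz images of $\R^d$. Let $\mathcal K\subset\Y$ be the closed set of points that have no neighborhood on which $H$ is affine. It lies in finitely many hyperplanes, and it is empty when $\Pi=\R^m$.

\begin{thm}\label{volume}
Let $\Pi=\R^m$ or $\R^m_+$.
\begin{enumerate}
\item[(i)] For $1\leq d\leq\ell-1$ and every $d$-rectifiable $S\subset\Y$,
\[
\mathcal H^d(\varphi_\tau(S))\leq\Lambda_d(\tau)\,\mathcal H^d(S),\qquad\tau\geq0 .
\]
In particular, if $\Theta<d/(d+1)$, no such set with $0<\mathcal H^d(S)<\infty$ satisfies $\varphi_\tau(S)=S$ for all $\tau\geq0$.
\item[(ii)] Let $\Theta<1$. Let $\mathcal A\subset\Y$ be compact with $\varphi_\tau(\mathcal A)=\mathcal A$ for all $\tau\geq0$. Suppose that each orbit in $\mathcal A$ lies in $\mathcal K$ only for a null set of times. Then the Hausdorff dimension of $\mathcal A$ is at most $\Theta/(1-\Theta)$.
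\item[(iii)] If $\Theta<1$ and $\Pi=\R^m$, the linear part of $F$ has at most $\Theta/(1-\Theta)$ eigenvalues with nonnegative real part, counted with multiplicity.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Let $H_\eps$ be the convolution of $H$ with a smooth probability density supported in the ball of radius $\eps$. Let $F_\eps$ and $\varphi^\eps$ be the corresponding field and flow on $\Y$. The second inequality of \eqref{lip} holds for $H_\eps$, so $DH_\eps$ satisfies \eqref{B}. By Lemma \ref{key},
\begin{equation}\label{smooth}
D\varphi^\eps_\tau\ \text{multiplies $d$-dimensional volumes by at most}\ \Lambda_d(\tau).
\end{equation}
As $\eps\to0$, we have $F_\eps\to F$ uniformly. Also $\varphi^\eps_\tau\to\varphi_\tau$ uniformly for bounded $\tau$, with bounded Lipschitz constants.

Let $\psi:\R^d\to\Y$ be Lipschitz. Its Jacobian $J\psi$ is the Euclidean norm of the vector of $d\times d$ minors of $D\psi$ in orthonormal coordinates. By \eqref{smooth}, $J(\varphi^\eps_\tau\circ\psi)\leq\Lambda_d(\tau)J\psi$ a.e. When maps with bounded Lipschitz constants converge uniformly, their minors converge weak-$*$ in $L^\infty$ \cite[Theorem 8.20]{Da}. A pointwise bound on the norm survives such a limit. Hence $J(\varphi_\tau\circ\psi)\leq\Lambda_d(\tau)J\psi$ a.e.

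We may assume $\mathcal H^d(S)<\infty$. Up to a null set, $S$ is then a countable disjoint union of sets $\psi(E)$, with $E$ compact and $\psi$ Lipschitz and injective on $E$ \cite[3.2.18]{Fe}. For each of them the area formula gives
\[
\mathcal H^d(\varphi_\tau(\psi(E)))\leq\int_EJ(\varphi_\tau\circ\psi)\leq\Lambda_d(\tau)\int_EJ\psi=\Lambda_d(\tau)\mathcal H^d(\psi(E)).
\]
Summing proves (i), since Lipschitz maps preserve $\mathcal H^d$-null sets.

(ii) For a linear map $A$, let $\varpi_d(A)$ be the product of its $d$ largest singular values, with $\varpi_0=1$. Put $\varpi_{d+\theta}=\varpi_d^{1-\theta}\varpi_{d+1}^\theta$ for $0<\theta\leq1$. We use the following theorem \cite{DO}, \cite[Theorem V.3.1]{Te}. Suppose a map sends a compact set onto itself and is uniformly differentiable on it, with bounded derivatives $A_y$. If $\sup_y\varpi_s(A_y)<1$, then the set has Hausdorff dimension at most $s$.

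Fix $\tau$. For $y\in\mathcal A$, the derivative $DH(\varphi_r(y))$ exists for a.e.\ $r$ and satisfies \eqref{B}. Let $A_y$ be the time-$\tau$ solution operator of $\dot u=DF(\varphi_r(y))u$. Let $\chi_\delta(y)$ be the Lebesgue measure of
\[
\{r\in[0,\tau]:\operatorname{dist}(\varphi_r(y),\mathcal K)\leq\delta\}.
\]
The functions $\chi_\delta$ are upper semicontinuous and decrease to $0$ on $\mathcal A$ as $\delta\downarrow0$. By Dini's theorem the convergence is uniform.

The difference $\varphi_r(y')-\varphi_r(y)$ has norm at most $\delta:=c\|y'-y\|$ on $[0,\tau]$. It solves the linearized equation exactly whenever $\operatorname{dist}(\varphi_r(y),\mathcal K)>\delta$, and with an error $O(\delta)$ at the other times. Hence
\[
\|\varphi_\tau(y')-\varphi_\tau(y)-A_y(y'-y)\|\leq c'\chi_\delta(y)\|y'-y\|,
\]
so $\varphi_\tau$ is uniformly differentiable on $\mathcal A$.

For $0<s\leq\ell-1$, Lemma \ref{key} gives $\varpi_s(A_y)\leq c\exp(\frac\lambda2((s+1)\Theta-s)\tau)$, with $c$ independent of $y$ and $\tau$. If $s>\Theta/(1-\Theta)$, this is less than $1$ for large $\tau$. As $\dim\Y=\ell-1$, (ii) follows.

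(iii) If there are $d\geq1$ such eigenvalues, they determine a real invariant subspace of dimension $d$ on which volume does not decrease. By (i), $(d+1)\Theta\geq d$.
\end{proof}

For $d=2$ we obtain a dichotomy that needs no hypothesis on $\mathcal K$.

\begin{thm}\label{nocycle}
Let $\Pi=\R^m$ or $\R^m_+$, and let $\Theta<2/3$. For every $\xi$, the glide path either is unbounded or converges exponentially fast as $\tau\to\infty$.
\end{thm}
\begin{proof}
\textbf{Step 1: A Lyapunov function.} We construct $\cV:\Y\to\R$ such that
\begin{gather}
\cV(\varphi_\tau(y))-\cV(y)=\int_0^\tau\|F(\varphi_r(y))\|^2\dd r,\label{V1}\\
|\cV(y')-\cV(y)|\leq c\,\|y'-y\|\max_{[y,y']}\|F\|,\label{V2}
\end{gather}
where $[y,y']$ is the line segment from $y$ to $y'$.

Take $F_\eps$ as in the preceding proof, and let $\omega$ be the $1$-form $u\mapsto\Ew[F_\eps u]$ on $\Y$. The $2$-form $\dd\omega$ is bounded uniformly in $\eps$. By \eqref{smooth} with $d=2$, its pullback $(\varphi^\eps_r)^*\dd\omega$ is bounded by $c\Lambda_2(r)$, which decays exponentially. (If $\ell=2$, all $2$-forms vanish.) Put
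\[
\eta_s=\int_0^s(\varphi^\eps_r)^*\dd\omega\,\dd r,\qquad\theta_s=\omega+\eta_s(F_\eps,\cdot).
\]
The form $\eta_s$ is closed. By Cartan's formula, $\dd[\eta_s(F_\eps,\cdot)]$ is therefore the Lie derivative of $\eta_s$ along $F_\eps$, which equals $(\varphi^\eps_s)^*\dd\omega-\dd\omega$. Thus $\dd\theta_s=(\varphi^\eps_s)^*\dd\omega\to0$ uniformly as $s\to\infty$.

The forms $\theta_s$ converge locally uniformly to a continuous form $\theta_\infty$. By Stokes' theorem, its integral around every triangle vanishes. So $\theta_\infty=\dd\cV_\eps$ for a $C^1$ function $\cV_\eps$ with $\cV_\eps(0)=0$. Since $\eta_s$ is antisymmetric and uniformly bounded,
\[
\dd\cV_\eps(F_\eps)=\|F_\eps\|^2,\qquad\|\dd\cV_\eps\|\leq c\|F_\eps\|,
\]
with $c$ independent of $\eps$. These are \eqref{V1} and \eqref{V2} for $F_\eps$. By the Arzel\`a--Ascoli theorem, a subsequence of $\cV_\eps$ converges locally uniformly as $\eps\to0$. Its limit $\cV$ satisfies \eqref{V1} and \eqref{V2}.

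\textbf{Step 2: The speed tends to zero.} Suppose the glide path is bounded. Then $H(y_\tau)$ is bounded. So is $y_\tau$, because
\[
\frac12\frac{\dd}{\dd\tau}\|y_\tau\|^2\leq-\lambda\|y_\tau\|^2+\|y_\tau\|\,\|H(y_\tau)\| .
\]
By \eqref{V1}, $\cV(y_\tau)$ increases to a finite limit $\cV_\infty$, and
\[
I_\tau:=\int_\tau^\infty\|F(y_r)\|^2\dd r=\cV_\infty-\cV(y_\tau)<\infty .
\]
As $\tau\mapsto F(y_\tau)$ is Lipschitz, it follows that $F(y_\tau)\to0$.

\textbf{Step 3: Exponential convergence.} Let $P$ be one of the finitely many closed polyhedra on which $F$ is affine. If $F$ has no zero in $P$, then $\inf_P\|F\|>0$, because $F(P)$ is a closed polyhedron. Otherwise, Hoffman's error bound for linear systems \cite{Ho} gives
\[
\operatorname{dist}\big(y,P\cap F^{-1}(0)\big)\leq c\|F(y)\|,\qquad y\in P .
\]
So for large $\tau$ there is a zero $z_\tau$ of $F$ with $\|y_\tau-z_\tau\|\leq c\|F(y_\tau)\|$. By \eqref{V2} and the Lipschitz property of $F$,
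\[
|\cV(y_\tau)-\cV(z_\tau)|\leq c\|F(y_\tau)\|^2 .
\]
By \eqref{V2} again, $\cV$ is constant on each convex set $P\cap F^{-1}(0)$. It therefore takes finitely many values on $F^{-1}(0)$, which forces $\cV(z_\tau)=\cV_\infty$ for large $\tau$. We obtain $I_\tau\leq-c\dot I_\tau$, so $I_\tau$ decays exponentially. Finally, $\int_\tau^{\tau+1}\|\dot y_r\|\dd r\leq\sqrt{I_\tau}$. Hence $y_\tau$ converges exponentially fast, and by \eqref{lip} so does the glide path.
\end{proof}

\section{Equilibrium portfolios with prescribed dynamics}\label{sec:real}

In this section we show that all the thresholds $d/(d+1)$ are sharp. We call $f:\R^d\to\R^d$ a \emph{ReLU field} if it is a finite sum
\[
f(z)=f_0(z)+\sum_k\big(l_k(z)\big)^+e_k,
\]
where $f_0$ is affine, the $l_k$ are nonconstant affine functions with real values, and $e_k\in\R^d$. Such fields approximate every continuous vector field uniformly on compact sets \cite{LLPS}. A point $z_0$ is \emph{regular} if $l_k(z_0)\neq0$ for all $k$.

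\begin{thm}\label{real}
Let short selling be prohibited and let $\xi=0$. Let $f$ be a ReLU field on $\R^d$ and let $z_0\in\R^d_{++}$ be regular. Suppose that the solution of $\dot z=f(z)$, $z(0)=z_0$, stays in a bounded set $D\subset\R^d_+$ for $\tau\geq0$.
\begin{enumerate}
\item[(i)] For every $\eps>0$, there are a constant $c_0>0$ and an arbitrage-free market with $d+1$ regimes, $b^i\in\R^m_{++}$ and
\[
\Theta\leq\frac\kappa\lambda<\frac d{d+1}+\eps,
\]
in which the holdings of the first $d$ stocks are
\[
\pi^i_k(\tau)=z_k(c_0\tau),\qquad k=1,\ldots,d,\quad i\in\cM,\quad\tau\geq0 .
\]
Moreover, an affine bijection from $\R^d$ to $\Y$ carries the field $c_0f$ on $D$ to $F$.
\item[(ii)] If no bound is imposed on $\Theta$ and $\ell$, one stock suffices. There are a constant $c_0>0$ and an arbitrage-free market with $m=1$ and $b^i>0$ in which $\pi^k(\tau)=c_0z_k(\tau)$ in the regimes $k=1,\ldots,d$, for all $\tau\geq0$.
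\end{enumerate}
If $f$ is affine, both statements also hold without trading constraint.
\end{thm}
\begin{proof}
\textbf{Step 1: Normal form and scaling.} There are $a_1,\ldots,a_n\in\R^d$ such that the functions
\[
h_k(z)=\big(1-a_k\cdot(z-z_0)\big)^+
\]
have the following properties on $\R^d_+$: $h_k(z)=z_k/z_{0,k}$ for $k\leq d$, $h_n=1$, and every component of $f$ is a linear combination of the $h_k$. Indeed, the $d+1$ functions just named span the affine functions. If $l(z_0)>0$, then $l^+/l(z_0)$ has the required form. If $l(z_0)<0$, use $l^+=l+(-l)^+$.

We also note a scaling rule. Multiplying the return of one stock in one regime by $s>0$, including its shocks on leaving that regime, divides the corresponding holding by $s$. It does not change $H$, $\kappa^i$ or $\rho^i$.

In both constructions we take $q^{ij}=1$ for all $i\neq j$. Then $Qg=\ell(\Ew[g]-g)$ and $\lambda=\ell$.

\textbf{Step 2: The market in (i).} Let $\ell=d+1$ and $m=n+1$. Write $f=\sum_{k=1}^nh_kf_k$ on $\R^d_+$, with $f_k\in\R^d$. Choose numbers $\chi^i_k>0$ such that $\chi^i_k-\chi^\ell_k=f_{k,i}$ for $i\leq d$. Put $a_{k,\ell}=-\sum_{j\leq d}a_{k,j}$. For $\rho_0\in(0,1)$ and small $\eta>0$, set $\Sigma^i=I_m$ and
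\[
b^i_k=\eta^2\sqrt{\chi^i_k},\quad\gamma^{ij}_k=\eta\sqrt{\chi^i_k}\,a_{k,j}\quad(k\leq n),\qquad
b^i_m=\sqrt{d/\rho_0},\quad\gamma^{ij}_m=\sqrt{\rho_0/d}.
\]
As $\eta\to0$, the matrix $\sum_{j\neq i}\gamma^{ij}(\gamma^{ij})^\top$ tends to $\operatorname{diag}(0,\ldots,0,\rho_0)$. So for small $\eta$, Remark \ref{build} applies and Assumption \ref{assu} holds. Furthermore,
\begin{equation}\label{limits}
\rho^i\to\rho_0,\qquad\kappa^i\to d/\rho_0,\qquad\Theta\to d/(d+1).
\end{equation}
We take $\rho_0$ close to $1$, and then $\eta$ small, to obtain $\kappa/\lambda<d/(d+1)+\eps$.

\textbf{Step 3: The dynamics in (i).} Use the coordinates
\[
z=z_0+\eta^{-1}(g^1-g^\ell,\ldots,g^d-g^\ell)^\top
\]
on $\Y$. Since $\sum_{j=1}^\ell a_{k,j}=0$, we have $(C^ig)_k=b^i_k\,a_k\cdot(z-z_0)$ for $k\leq n$. As $\Sigma^i=I_m$, the map $p^i$ takes componentwise positive parts. Hence
\[
\hat v^i_k(g)=b^i_kh_k(z)\quad(k\leq n),\qquad b^i_m\hat v^i_m(g)=\big(d/\rho_0-(Qg)^i\big)^+ .
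\]
For $z\in D$ we have $Qg=O(\eta)$, so for small $\eta$ the last positive part can be dropped. The hedging demand in stock $m$ then cancels the term $Qg$ in \eqref{g}:
\[
(Qg)^i+H^i(g)=d/\rho_0+\eta^4\sum_{k=1}^n\chi^i_kh_k(z).
\]
Subtracting the equation for $i=\ell$ gives $\dot z=\eta^3f(z)$ on $D$. The initial value $g_0=0$ corresponds to $z_0$. By uniqueness, $g_\tau$ has coordinates $z(\eta^3\tau)$ for all $\tau\geq0$.

Finally, for $k\leq d$, multiply the return of stock $k$ in regime $i$ by $b^i_k/z_{0,k}$. For small $\eta$ this factor is less than $1$, so the shocks still exceed $-1$. The holdings become $z_k(\eta^3\tau)$. This proves (i) with $c_0=\eta^3$.

\textbf{Step 4: Proof of (ii).} We now use one regime for each function $h_k$, much as a recurrent network uses one neuron for each hidden unit in \cite{FN}. Let $\ell=n+1$, $a_\ell=0$ and $h_\ell=1$. On $\R^d_+$, write
\[
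f(z)+\ell(z-z_0)=\sum_{k=1}^nh_k(z)\tilde f_k .
\]
For large $K$, put $b^k=\sqrt K$ for $k\leq n$ and $b^\ell=\sqrt{2K}$. Define vectors in $\R^d$ by
\[
A_k=\frac{\tilde f_k}K\quad(k<n),\qquad A_\ell=\frac1K\sum_{k=1}^n\tilde f_k,\qquad A_n=\frac{\tilde f_n}K-2A_\ell .
\]
Then $\sum_{k=1}^\ell A_k=0$. Since $h_n=h_\ell=1$, we also have $\sum_{k=1}^\ell(b^k)^2h_kA_k=\sum_{k=1}^nh_k\tilde f_k$.

Take $\Sigma^k=1$ and $\gamma^{kj}=b^k\,a_k\cdot A_j=O(K^{-1/2})$. Remark \ref{build} applies for large $K$. With $z=z_0+\sum_jg^jA_j$, we have $C^kg=b^k\,a_k\cdot(z-z_0)$, and hence $\hat v^k(g)=b^kh_k(z)$. Along \eqref{g},
\[
\dot z=\sum_{k=1}^\ell\big(\ell(\Ew[g]-g^k)+(b^k)^2h_k(z)\big)A_k=-\ell(z-z_0)+\sum_{k=1}^nh_k(z)\tilde f_k .
\]
The right-hand side equals $f(z)$ on $\R^d_+$, so $z=z(\tau)$ by uniqueness. Multiply the return in each regime $k\leq d$ by $1/z_{0,k}$. The shocks remain $O(K^{-1/2})$, and (ii) holds with $c_0=\sqrt K$.

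If $f$ is affine, we can take $n=d+1$. The arguments of all the positive parts above are then nonnegative for $z\in D$, so the same formulas hold without trading constraint.
\end{proof}

\begin{cor}\label{sharp}
For every $\eps>0$, there are arbitrage-free markets with the following properties.
\begin{enumerate}
\item[(i)] For either trading constraint and each $d\geq1$: $\Theta<d/(d+1)+\eps$, and \eqref{y} has a $d$-dimensional ball of rest points that is disjoint from $\mathcal K$.
\item[(ii)] For either trading constraint: $\Theta<2/3+\eps$, and the glide path for $\xi=0$ is periodic and nonconstant.
\item[(iii)] Under no shorting: $\Theta<3/4+\eps$, there are four regimes, and the orbit for $\xi=0$ lies in a compact invariant set of positive topological entropy.
\end{enumerate}
In particular, the thresholds in Theorems \ref{volume}(i) and \ref{nocycle} cannot be increased.
\end{cor}
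\begin{proof}
Apply Theorem \ref{real}(i). For (i), take $f=0$ and let $D$ be a closed ball in $\R^d_{++}$; any smaller concentric ball has the required property. For (ii), take a rotation field about a point of $\R^2_{++}$ and a small circular orbit.

For (iii), use Chua's equation, which is a ReLU field on $\R^3$ with two kinks. For suitable parameters it has a compact invariant set of positive topological entropy, by the computer-assisted proof of Galias \cite{Ga}. An orbit of this equation that stays in a kink plane is constant, so the set contains a regular point $z_0$. Translate the set into $\R^3_{++}$ and take it as $D$.
\end{proof}

\begin{remark}
By \eqref{limits}, the bound on $\Theta$ in Theorem \ref{real}(i) can be met with any $\rho_0\in(0,1)$. Shocks that carry an arbitrarily small share of the variance are thus enough, if the Sharpe ratio is correspondingly large. Note also that $c_0=\eta^3$ is small, so the dynamics constructed near a threshold are slow.
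\end{remark}

\begin{remark}
Bounded oscillation persists under perturbation. In Theorem \ref{real}(i), take $d=2$ and an annulus $D$ containing $z_0$ in its interior. Choose a ReLU field that has no zero in $D$ and points strictly inward on its boundary. Both conditions persist under small changes of $Q$, $b^i$, $\sigma^i$ and $\gamma^{ij}$. For all nearby markets, $y_\tau$ is then bounded and does not converge. The same holds for the glide path: if it converged, so would $H(y_\tau)$, and then so would $y_\tau$, because $Q$ is exponentially stable on $\Y$.
\end{remark}

\section{Conclusions}\label{sec:conc}

We studied time-consistent MV portfolios when regime switches move stock prices. Over the class of all such markets, the turnpike is lost at $\Theta=1/2$, cycles appear at $\Theta=2/3$, and contraction of $d$-dimensional volume is lost at $\Theta=d/(d+1)$. Arbitrarily close to the last value, the no-shorting equilibrium reproduces any ReLU system on a bounded part of $\R^d$.

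Three questions remain open. First, we have not determined the exact threshold for positive entropy; Theorem \ref{nocycle} and Corollary \ref{sharp} place it in $[2/3,3/4]$. Second, we do not know whether the hypothesis on $\mathcal K$ in Theorem \ref{volume}(ii) can be removed. Third, with a regime-dependent interest rate or wealth-dependent risk aversion, the equilibrium generally depends on wealth, and our results do not cover these cases.

\end{document}
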